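# High-order multistep methods with Euler forward steps for fully coupled FBSDEs: convergence, divergence and stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for high-order backward schemes, including the deep multistep regression method of Han, Ji and Xv, require a forward approximation of the same order. Zhao, Fu and Zhou asked in 2014 whether Euler forward steps suffice, and proposed schemes that reach orders up to six in experiments. We settle this question for problems with smooth solutions. If the diffusion is uniformly elliptic, their schemes converge with full order, even for fully coupled systems in which the diffusion coefficient depends on $Z$. If ellipticity is weakened to Hörmander's condition, every scheme of this type of order at least two can diverge, with smooth data and exact expectations. A compensated artificial viscosity removes the obstruction. It gives methods of every order that use only Gaussian increments and converge for arbitrarily degenerate coupled systems, and also for degenerate fully nonlinear equations. The estimates hold in the maximum norm and allow inexact regression. For bounded coupling strength, their constants are polynomial in the dimension and in the bounds on the data.

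## 1 Introduction

We study high-order probabilistic time discretizations of the quasilinear parabolic system

$$
\begin{cases}
\partial_tu+Du\,\mu+\tfrac12\operatorname{Tr}(\sigma\sigma^\top D^2u)+f=0,\quad v=Du\,\sigma&\text{on }[0,T]\times\mathbb R^d,\\
u(T,\cdot)=g&\text{on }\mathbb R^d.
\end{cases}\tag{1.1}
$$

Here $u$ takes values in $\mathbb R^n$ and $v$ in $\mathbb R^{n\times d}$. The coefficients $\mu\in\mathbb R^d$, $\sigma\in\mathbb R^{d\times d}$ and $f\in\mathbb R^n$ are evaluated at $(t,x,u,v)$. The system is semilinear when $\mu$ and $\sigma$ depend only on $(t,x)$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\phi\|=\sup_x|\phi(x)|$, and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$.

Deep backward methods [8, 11] solve such equations through forward–backward stochastic differential equations (FBSDEs), with one regression for each time level. High order in time reduces the number of regressions. There are two approaches to it.

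The first combines a high-order backward formula with an accurate forward process. Chassagneux [2] analyzes multistep schemes along the exact diffusion. The schemes in [3, 17] use high-order weak approximations. Our starting point is the deep multistep regression method of Han, Ji and Xv [10]. Its time-discretization error is bounded by $Ch^{\min\{J,\gamma_1\}}$, where $J$ is the backward order and $\gamma_1$ is the strong order of the forward scheme. In general, $\gamma_1>1/2$ cannot be achieved from Brownian increments alone [4]. For coupled systems there is the further difficulty that the forward coefficients depend on the unknown solution. The probabilistic schemes for which we know error bounds in that setting, such as [1, 5, 21], have order at most one.

The second approach is due to Zhao, Fu and Zhou [22]. They asked whether the backward component can be computed to high order when the forward equation is discretized by the Euler method. Their scheme takes single Euler steps of lengths $h,2h,\ldots,kh$ from the same point and combines them with backward differentiation (BDF) weights. They give truncation errors, the scalar root condition and numerical evidence for orders one to six. Extensions appear in [16, 23], and a related construction for convection–diffusion equations goes back to [6].

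Yang and Zhao [19] prove the expected order when the exact forward solution is given, and [20] develops a general framework relating stability, consistency and convergence. To our knowledge, the stability of the scheme with Euler steps has remained open for general coefficients, even in the decoupled case. An Euler step of length $2h$ is not the composition of two steps of length $h$, so the tower property used in the usual proofs is unavailable.

We prove the following results.

1. **Convergence.** Under uniform ellipticity, the Euler-step scheme built on any zero-stable formula of order $J\ge2$ converges with order $J$. The system may be fully coupled, and $T$ is arbitrary (Theorem 3.3, case (E)).
2. **Divergence.** There is a three-dimensional hypoelliptic diffusion on which every formula of order at least two diverges, for generic smooth compactly supported generators (Theorem 4.2).
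3. **Stabilization.** If a small independent noise is added and its effect is subtracted by Gaussian averages, order $J$ holds without any nondegeneracy (Theorem 3.3, case (V)). The same device gives explicit schemes of every order for degenerate fully nonlinear equations (Theorem 3.5).

We compare numerical and exact solutions at the same state $x$. This controls $Y_0$, $Z_0$ and the solution of the PDE. It differs from the pathwise error in [10], which also contains the error in simulating $X$.

Several ingredients are classical. Freezing coefficients in parabolic difference schemes goes back to John [12], and passing from linear stability to convergence near a smooth solution goes back to Strang [14]. Viscosity acting only on high frequencies is the principle of Tadmor's spectral viscosity [15]. The main new step is Lemma 3.2. It uses ellipticity only over short times, to show that the failure of the tower property is a small perturbation. The stability constant is then independent of both the ellipticity constant and the dimension, so the viscosity can tend to zero with $h$.

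Section 2 collects preliminary material. Section 3 defines the methods and proves convergence. Section 4 gives the counterexample, and Section 5 concludes. Two short proofs are placed in the appendices.

## 2 Preliminaries

### 2.1 Probabilistic representation

Let $W$ and $B$ be independent $d$-dimensional Brownian motions, and put $\mathbf W=(W,B)$. Write $\theta=(y,z)$ and $\theta^*=(u,v)$. The FBSDE associated with (1.1) is

$$
\begin{aligned}
dX_t&=\mu(t,X_t,Y_t,Z_t)\,dt+\sigma(t,X_t,Y_t,Z_t)\,dW_t,&X_0&=x_0,\\
-dY_t&=f(t,X_t,Y_t,Z_t)\,dt-Z_t\,dW_t,&Y_T&=g(X_T).
\end{aligned}
$$

Under Assumption 1 below, Itô's formula shows that it has a solution with $(Y_t,Z_t)=\theta^*(t,X_t)$. We use the grid $t_i=ih$, where $h=T/N$.

### 2.2 Multistep formulas

A *formula of order $J$* is a real polynomial $\rho(w)=\sum_{j=0}^k\rho_jw^j$ with $\rho_0\ne0$ and

$$
\sum_{j=0}^k\rho_jj^p=\mathbf 1_{\{p=1\}},\qquad 0\le p\le J.\tag{2.1}
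$$

For a sufficiently smooth $\varphi$ on $[0,kh]$, Taylor's theorem gives

$$
\begin{aligned}
\Big|\sum_j\rho_j\varphi(jh)-h\varphi'(0)\Big|&\le C_\rho h^{J+1}\sup|\varphi^{(J+1)}|,\\
\Big|\sum_jj\rho_j\varphi(jh)-\varphi(0)\Big|&\le C_\rho h^{J}\sup|\varphi^{(J)}|.
\end{aligned}\tag{2.2}
$$

The formula is *zero-stable* if $\rho$ has no zeros in $|w|<1$ and only simple zeros on $|w|=1$. By partial fractions, we then have

$$
\frac1{\rho(w)}=\sum_{q\ge0}\gamma_qw^q,\qquad \sup_q|\gamma_q|<\infty.\tag{2.3}
$$

The BDF formula

$$
\rho^{[J]}(w)=-\sum_{l=1}^J\frac{(1-w)^l}{l}
$$

has order $J$ and is zero-stable for $J\le6$. It is the formula used in [22], and its coefficients are the numbers $h\beta_{J,j}$ of [10]. Zero-stable formulas of every order exist; see Appendix A.

### 2.3 Gaussian estimates

Let $\phi$ be bounded and Borel, and let $\xi$ be Gaussian with covariance at least $cI$, where $c>0$. Differentiating the density and applying Bessel's inequality to the Hermite polynomials gives

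$$
|D_x^p\,\mathbb E\phi(x+\xi)|\le\sqrt{p!}\,c^{-p/2}\|\phi(x+\xi)\|_2.\tag{2.4}
$$

Bessel's inequality also gives, for any square-integrable random vector $U$,

$$
|\mathbb E[U\mathbf W_t^\top]|\le\sqrt t\,\|U\|_2.\tag{2.5}
$$

For constant $b$ and $a$, define $P_t^{b,a}\phi(x)=\mathbb E\phi(x+\xi)$ with $\xi\sim\mathcal N(tb,ta)$, and put $G_t=P_t^{0,I}$. Given $\lambda>0$, write

$$
\tilde\phi=G_{\lambda h/2}\phi,\qquad[\phi]=\|D\tilde\phi\|+\|D^2\tilde\phi\|.
$$

If $a\ge\lambda I$ and $t\ge h$, then $P_t^{b,a}\phi(x)=\mathbb E\tilde\phi(x+\xi')$ with $\xi'\sim\mathcal N(tb,ta-\lambda hI/2)$. Differentiating this expression along the segment from $(b,a)$ to $(b',a')$, we obtain

$$
\|P_t^{b,a}\phi-P_t^{b',a'}\phi\|\le t\,(|b-b'|+|a-a'|)\,[\phi],\qquad a,a'\ge\lambda I,\quad t\ge h.\tag{2.6}
$$

Finally, Taylor's theorem in each coordinate gives

$$
\|D\psi\|\le\sqrt d\,\big(\alpha\|D^2\psi\|+2\alpha^{-1}\|\psi\|\big),\qquad\alpha>0.\tag{2.7}
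$$

## 3 Multistep methods with Euler forward steps

Throughout this section, $\rho$ is a zero-stable formula of order $J\ge2$.

### 3.1 The scheme

Fix a viscosity $\varepsilon\ge0$. For $1\le j\le k$, define the single Euler step

$$
X^{i,j}=x+jh\,\mu(t_i,x,\theta)+\sigma(t_i,x,\theta)W_{jh}+\sqrt\varepsilon\,B_{jh}.
$$

Given functions $y_{i+1},\ldots,y_{i+k}$, set

$$
\hat y_i=\sum_{j=1}^kj\rho_jy_{i+j},\qquad
\mathcal C_\varepsilon=\sum_{l=1}^{8J-1}\frac{(I-G_\varepsilon)^l}{l}.
$$

The function $\hat y_i$ extrapolates the later values to time $t_i$. We use a hat in the same way for other sequences. The operator $\mathcal C_\varepsilon$ is a fixed linear combination of the Gaussian averages $G_{l\varepsilon}$. It approximates $-\frac\varepsilon2\Delta$, while its operator norm on bounded functions is at most $2^{8J}$, for all $\varepsilon$ and $d$.

Define $\Phi_i=(\Phi_i^y,\Phi_i^z)$ by

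$$
\begin{aligned}
\Phi_i^y(x,\theta)&=-\frac1{\rho_0}\Big(\sum_{j=1}^k\rho_j\mathbb E\,y_{i+j}(X^{i,j})+hf(t_i,x,\theta)+h\,\mathcal C_\varepsilon\hat y_i(x)\Big),\\
\Phi_i^z(x,\theta)&=\frac1h\sum_{j=1}^k\rho_j\mathbb E\big[y_{i+j}(X^{i,j})W_{jh}^\top\big].
\end{aligned}
$$

Starting values $\theta_i=(y_i,z_i)$ are prescribed for $N-k<i\le N$. The scheme is

$$
\theta_i(x)=\Phi_i(x,\theta_i(x)),\qquad i=N-k,\ldots,0.\tag{3.1}
$$

Since $\mathcal C_0=0$, the choice $\varepsilon=0$, $\rho=\rho^{[J]}$ gives the time-discrete scheme of Zhao, Fu and Zhou.

Sampling, regression and iteration solve (3.1) only approximately. We call a family of Borel functions $(\theta_i)_{m\le i\le N}$ an *$\eta$-solution* if $\|\theta_i-\theta^*(t_i)\|\le\eta$ for $i>N-k$, and if for $m\le i\le N-k$

$$
\|y_i-\Phi_i^y(\cdot,\theta_i)\|\le h\eta,\qquad
\|z_i-\Phi_i^z(\cdot,\theta_i)\|\le\eta,\qquad
\|\theta_i-\theta_{i+1}\|\le\sqrt h.\tag{3.2}
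$$

The last condition selects the solution of the implicit equation that lies near the previous time level.

### 3.2 Error analysis

Let $\mathcal T=\{(t,x,\theta):|\theta-\theta^*(t,x)|\le1\}$. We need conditions on the coefficients only on this set.

**Assumption 1.** There are $\Lambda\ge\max\{2,d,n\}$ and an integer $r$ with the following properties.

(i) The system (1.1) has a solution whose derivatives $\partial_t^lD^pu$, $2l+p\le r$, are continuous and bounded by $\Lambda$. The function $\theta^*$ is $\Lambda$-Lipschitz.

(ii) On $\mathcal T$, the functions $\mu,\sigma,f$ are $\Lambda$-Lipschitz, and $|\mu|,|\sigma|\le\Lambda$.

**Assumption 2.** Put

$$
H(t,x,\theta)=Du(t,x)\mu(t,x,\theta)+\tfrac12\operatorname{Tr}\big(\sigma\sigma^\top(t,x,\theta)D^2u(t,x)\big)+f(t,x,\theta).
$$

There is $L\ge1$ such that, whenever $(t,x,\theta),(t,x,\theta')\in\mathcal T$,

$$
\begin{aligned}
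|H(t,x,\theta)-H(t,x,\theta')|&\le L|\theta-\theta'|,\\
\big|Du(t,x)\big(\sigma(t,x,\theta)-\sigma(t,x,\theta')\big)\big|&\le L|y-y'|+(1-1/L)|z-z'|.
\end{aligned}
$$

In the semilinear case, $L$ is simply a Lipschitz constant of $f$ in $(y,z)$. If $\sigma$ does not depend on $z$, Assumption 1 implies Assumption 2 for some $L$. Otherwise, the second inequality is the usual contraction condition for the equation $z=Du\,\sigma(t,x,y,z)$.

**Assumption 3.** One of the following holds.

- **(E)** $\varepsilon=0$, $r=2J+2$, and $\sigma\sigma^\top\ge\Lambda^{-1}I$ on $\mathcal T$. In this case put $\lambda=\Lambda^{-1}$.
- **(V)** $\varepsilon=h^{1/8}$ and $r=16J$. In this case put $\lambda=h^{1/8}$.

**Convention on constants.** The letter $C$ denotes constants depending only on $\rho,J,T,L$. The letter $A$ denotes constants of the form $C\Lambda^c$, where $c$ depends only on $J$. Both may change between occurrences. "Small $h$" means $h\le1/A$ for a suitable $A$. For small $h$, both cases satisfy $h^{1/8}\le\lambda\le1$.

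We first prove consistency. Write $u_i=u(t_i,\cdot)$.

**Lemma 3.1.** *Let $u$ satisfy the derivative bounds in Assumption 1(i), with $(\varepsilon,r)$ as in (E) or (V). Fix $i\le N-k$, a point $x$, and a vector $b$ and a matrix $\varsigma$ bounded by $A$. Put $\xi_t=x+tb+\varsigma W_t+\sqrt\varepsilon B_t$. Then, for small $h$,*

$$
\begin{aligned}
\sum_{j=0}^k\rho_j\mathbb Eu_{i+j}(\xi_{jh})+h\,\mathcal C_\varepsilon\hat u_i(x)
&=h\big(\partial_tu+Du\,b+\tfrac12\operatorname{Tr}(\varsigma\varsigma^\top D^2u)\big)(t_i,x)+O(Ah^{J+1}),\\
\frac1h\sum_{j=1}^k\rho_j\mathbb E[u_{i+j}(\xi_{jh})W_{jh}^\top]&=Du(t_i,x)\,\varsigma+O(Ah^J).
\end{aligned}
$$

**Proof.** Let $\mathcal L$ be the generator of $\xi$, which has constant coefficients. The $p$-th derivative of $t\mapsto\mathbb Eu(t_i+t,\xi_t)$ is $\mathbb E(\partial_t+\mathcal L)^pu(t_i+t,\xi_t)$. It is bounded by $A$ for $p\le J+1$. By (2.2), the first sum equals $h(\partial_t+\mathcal L)u(t_i,x)+O(Ah^{J+1})$. This proves the first identity in case (E).

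In case (V), note that $\mathcal C_\varepsilon=-\rho^{[8J-1]}(G_\varepsilon)$. Applying (2.2) with this formula and step $\varepsilon$ to $t\mapsto G_tu_i$ gives

$$
\mathcal C_\varepsilon u_i=-\tfrac\varepsilon2\Delta u_i+O(A\varepsilon^{8J}).
$$

Since $\varepsilon^{8J}=h^J$ and $\hat u_i=u_i+O(Ah^J)$, the compensator cancels the viscous part of $\mathcal L$ to the required order.

For the second identity, Gaussian integration by parts turns the left side into $\sum_jj\rho_j\mathbb E[Du_{i+j}(\xi_{jh})]\varsigma$. Now use the second estimate in (2.2). ∎

The next lemma is the stability estimate. Its coefficients need not be continuous, which will allow us to evaluate them at the numerical solution.

**Lemma 3.2.** *Let $d,n\le\Lambda$, $0\le m\le N$ and $h^{1/8}\le\lambda\le1$. For $i\ge m$, let $b_i:\mathbb R^d\to\mathbb R^d$ and $s_i:\mathbb R^d\to\mathbb R^{d\times2d}$ be Borel. Put $a_i=s_is_i^\top$, and suppose that*

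$$
\begin{gathered}
a_i\ge\lambda I,\qquad|b_i|+|s_i|\le\Lambda,\\
|b_i(x)-b_l(x')|+|a_i(x)-a_l(x')|\le\Lambda\Big(|x-x'|+\sqrt{(|i-l|+1)h}\Big).
\end{gathered}\tag{3.3}
$$

*Define*

$$
\begin{aligned}
Q_{i,j}\phi(x)&=\mathbb E\,\phi\big(x+jhb_i(x)+s_i(x)\mathbf W_{jh}\big),\\
R_{i,j}\phi(x)&=\mathbb E\big[\phi\big(x+jhb_i(x)+s_i(x)\mathbf W_{jh}\big)\mathbf W_{jh}^\top\big].
\end{aligned}
$$

*Let $e_i:\mathbb R^d\to\mathbb R^n$ be bounded and Borel, with $e_i=0$ for $i>N$. Put*

$$
\mathfrak d_i=\sum_{j=0}^k\rho_jQ_{i,j}e_{i+j},\qquad
\zeta_i=\frac1h\sum_{j=1}^k\rho_jR_{i,j}e_{i+j},\qquad
\bar e_i=\sum_{j=0}^k\|e_{i+j}\|.
$$

*Suppose that numbers $\delta_i\ge0$ satisfy*

$$
|\mathfrak d_i(x)|\le h\big(L|\zeta_i(x)|+L\bar e_i+\delta_i\big),\qquad m\le i\le N,\quad x\in\mathbb R^d.\tag{3.4}
$$

*Let $X_{i+1}=X_i+hb_i(X_i)+s_i(X_i)\Delta\mathbf W_i$, where $\Delta\mathbf W_i=\mathbf W_{t_{i+1}}-\mathbf W_{t_i}$ and $X_m$ is any point. Then, for small $h$,*

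$$
\max_{i\ge m}\|e_i\|+\Big(h\sum_{i=m}^N\mathbb E|\zeta_i(X_i)|^2\Big)^{1/2}\le Ch\sum_{i=m}^N\delta_i,\tag{3.5}
$$

$$
\max_{i\ge m}\|\zeta_i\|\le A\lambda^{-3/2}\log N\,\max_{m\le i\le N}\delta_i.\tag{3.6}
$$

**Proof.** Put $\nu_i=[e_i]$, which is finite by (2.4), and $\bar\nu_i=\sum_{j=0}^k\nu_{i+j}$. For a nonnegative sequence $c$, let

$$
\mathsf N_1(c)=h\sum_{i=m}^Nc_i,\qquad\mathsf N_\infty(c)=\max_{m\le i\le N}c_i.
$$

We write $\mathsf N$ for either norm, and $\mathsf N(e)$ for the norm of the sequence $\|e_i\|$.

*Step 1. A smoothing estimate.* We show that

$$
\mathsf N(\nu)\le A\lambda^{-3}(\log N)^2\big(\mathsf N(e)+\mathsf N(\delta)\big).\tag{3.7}
$$

Fix $i$ and $x$, and let $P_t=P_t^{b_i(x),a_i(x)}$. This is a convolution semigroup. Take $\tau\in[h,1]$ and put $\kappa=e^{-h/\tau}$. By (2.3), we have the following identity of functions on $\mathbb R^d$:

$$
e_i=\sum_{q=0}^{N-i}\gamma_q\kappa^qP_{qh}\psi_q,\qquad
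\psi_q=\sum_{j=0}^k\rho_j\kappa^jP_{jh}e_{i+q+j}.\tag{3.8}
$$

Compare $\psi_q$ with $\mathfrak d_{i+q}$, using $1-\kappa^j\le jh/\tau$, (2.6) and (3.3). For every $x'$ this gives

$$
|\psi_q(x')|\le\|\mathfrak d_{i+q}\|+\frac{Ch}\tau\bar e_{i+q}+Ah\Big(|x'-x|+\sqrt{(q+1)h}\Big)\bar\nu_{i+q}.
$$

The operator $G_{\lambda h/2}P_{qh}$ averages over a Gaussian displacement $\xi$ with covariance at least $\lambda(q+1)hI/2$ and with $\|\xi\|_2\le A\sqrt{(q+1)h}$.

Apply $G_{\lambda h/2}$ to (3.8), differentiate once or twice, and use (2.4) at the point $x$. Since $\lambda(q+1)h\le2T$, the factor for one derivative is at most $C$ times the factor for two. The resulting bound does not depend on $x$, so

$$
\nu_i\le\frac A\lambda\sum_{q=0}^{N-i}\frac{\kappa^q}{q+1}\Big(\frac{\|\mathfrak d_{i+q}\|}h+\frac{\bar e_{i+q}}\tau+\sqrt{(q+1)h}\,\bar\nu_{i+q}\Big).\tag{3.9}
$$

Gaussian integration by parts gives $R_{i,j}\phi(x)=jh\,D(P_{jh}\phi)(x)\,s_i(x)$. Moreover, $\|DP_{jh}\phi\|\le\|D\tilde\phi\|$. Hence (2.7) yields

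$$
\|\zeta_i\|\le A(\alpha\bar\nu_i+\alpha^{-1}\bar e_i),\qquad\alpha>0.\tag{3.10}
$$

Insert (3.4) and (3.10) into (3.9), with $\alpha=\sqrt\tau/\log N$. We have

$$
\sum_{q=0}^N\frac1{q+1}\le C\log N,\qquad
\sum_{q\ge0}\kappa^q\sqrt{\frac h{q+1}}\le C\sqrt\tau.
$$

The shift $c_i\mapsto c_{i+q}$, for sequences extended by zero beyond $N$, does not increase $\mathsf N$. Therefore

$$
\mathsf N(\nu)\le\frac{A_0}\lambda\Big(\sqrt\tau\,\mathsf N(\nu)+\frac{(\log N)^2}\tau\big(\mathsf N(e)+\mathsf N(\delta)\big)\Big),
$$

where $A_0\ge1$ does not depend on $\tau$. Choose $\tau=\lambda^2/(4A_0^2)$, which lies in $[h,1]$ for small $h$. Absorbing the first term proves (3.7).

*Step 2. Comparison with the Euler chain.* Let $S_{i,j}=Q_{i,1}Q_{i+1,1}\cdots Q_{i+j-1,1}$ and $S_{i,0}=I$. We claim that, for $1\le j\le k$,

$$
\|S_{i,j}\phi-Q_{i,j}\phi\|\le Ah^{3/2}[\phi],\qquad
\|jR_{i,1}S_{i+1,j-1}\phi-R_{i,j}\phi\|\le Ah^2[\phi].\tag{3.11}
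$$

Both differences vanish for $j=1$. Let $j\ge2$, and freeze $P_t$ at $(i,x)$ as in Step 1. Since Brownian increments are independent and exchangeable,

$$
Q_{i,j}\phi(x)=Q_{i,1}P_{(j-1)h}\phi(x),\qquad
R_{i,j}\phi(x)=jR_{i,1}P_{(j-1)h}\phi(x).
$$

The claim for $j-1$, together with (2.6) and (3.3), gives

$$
|S_{i+1,j-1}\phi(x')-P_{(j-1)h}\phi(x')|\le Ah\big(|x'-x|+\sqrt h\big)[\phi].
$$

Applying $Q_{i,1}$ and $R_{i,1}$ to this difference at $x$ proves (3.11).

*Step 3. A martingale estimate.* Write $\mathbb E_i$ for conditional expectation given $\mathbf W$ up to time $t_i$. Define

$$
U_i=e_i(X_i),\qquad
\Xi_i=\sum_{j=0}^k\rho_j\mathbb E_iU_{i+j},\qquad
M_{i,j}=(\mathbb E_{i+1}-\mathbb E_i)U_{i+j}.
$$

The Markov property gives $\mathbb E_iU_{i+j}=S_{i,j}e_{i+j}(X_i)$ and

$$
R_{i,1}S_{i+1,j-1}e_{i+j}(X_i)=\mathbb E_i[M_{i,j}\Delta\mathbf W_i^\top].
$$

By (3.11), the conditional form of (2.5), and (3.4),

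$$
\|\zeta_i(X_i)\|_2\le Ch^{-1/2}\sum_{j=1}^k\|M_{i,j}\|_2+Ah\bar\nu_i,\tag{3.12}
$$

$$
\|\Xi_i\|_2\le C\sqrt h\sum_{j=1}^k\|M_{i,j}\|_2+h\delta_i',\qquad
\delta_i'=\delta_i+L\bar e_i+A\sqrt h\,\bar\nu_i.\tag{3.13}
$$

The tower property is now available. Together with (2.3), it gives

$$
U_i=\sum_{l\ge i}\gamma_{l-i}\mathbb E_i\Xi_l,\qquad
M_{i,j}=\sum_{l\ge i+j}\gamma_{l-i-j}(\mathbb E_{i+1}-\mathbb E_i)\Xi_l.
$$

Put $\Sigma_p=\sum_{l\ge p}\|\Xi_l\|_2$. The first identity gives $|e_m(X_m)|\le C\Sigma_m$. In the second, use Minkowski's inequality in $l$ and the orthogonality of martingale increments in $i$:

$$
\Big(\sum_{i\ge p}\|M_{i,j}\|_2^2\Big)^{1/2}
\le C\sum_{l\ge p}\Big(\sum_{p\le i<l}\|(\mathbb E_{i+1}-\mathbb E_i)\Xi_l\|_2^2\Big)^{1/2}
\le C\Sigma_p.\tag{3.14}
$$

Sum (3.13) over $p\le i<p'$, and apply Cauchy–Schwarz and (3.14). This gives

$$
\Sigma_p\le\Sigma_{p'}+C_1\sqrt{(p'-p)h}\;\Sigma_p+h\sum_{p\le i<p'}\delta_i'.
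$$

Divide $\{m,\ldots,N\}$ into at most $C$ blocks on which $C_1\sqrt{(p'-p)h}\le1/2$. Absorb the middle term and iterate over the blocks, starting from $\Sigma_{N+1}=0$. We obtain $\Sigma_m\le C\mathsf N_1(\delta')$.

*Step 4. Combining the estimates.* Since $\sqrt h\,\lambda^{-3}\le h^{1/8}$, (3.7) gives, for small $h$,

$$
A\sqrt h\,\mathsf N_1(\bar\nu)\le Ah^{1/8}(\log N)^2\big(\mathsf N_1(e)+\mathsf N_1(\delta)\big)\le\mathsf N_1(e)+\mathsf N_1(\delta).\tag{3.15}
$$

Thus $\Sigma_m\le C(\mathsf N_1(e)+\mathsf N_1(\delta))$. As $X_m$ is arbitrary,

$$
\|e_m\|\le Ch\sum_{i=m}^N(\|e_i\|+\delta_i).
$$

The same argument applies with any later level in place of $m$. The discrete Gronwall inequality therefore gives $\max_i\|e_i\|\le C\mathsf N_1(\delta)$.

By (3.12) and (3.14), the second term in (3.5) is at most $C\Sigma_m+A\sqrt h\,\mathsf N_1(\bar\nu)$. With (3.15), this proves (3.5). Finally, (3.6) follows from (3.5), from (3.7) for $\mathsf N_\infty$, and from (3.10) with $\alpha=\lambda^{3/2}/\log N$. ∎

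We can now prove the main convergence result. Given an $\eta$-solution, define

$$
b_i(x)=\mu(t_i,x,\theta_i(x)),\qquad
s_i(x)=\big(\sigma(t_i,x,\theta_i(x)),\ \sqrt\varepsilon I\big).\tag{3.16}
$$

Let $X^\pi$ be the Euler chain with these coefficients, started at $x_0$.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold. For small $h$ and $0\le\eta\le h^{3/2}$, the following statements are true.*

*(a) Every $\eta$-solution $(\theta_i)_{0\le i\le N}$ satisfies*

$$
\max_{0\le i\le N}\|y_i-u(t_i)\|+\Big(h\sum_{i=0}^{N-k}\mathbb E\big|z_i(X_i^\pi)-v(t_i,X_i^\pi)\big|^2\Big)^{1/2}\le Ah^J+C\eta.
$$

*(b) If, in addition, $\|y_i-u(t_i)\|\le h\eta$ for $i>N-k$, then*

$$
\max_{0\le i\le N}\|z_i-v(t_i)\|\le A\lambda^{-3/2}(h^J+\eta)\log N.
$$

*(c) Let $i\le N-k$, and let $(\theta_l)_{l>i}$ be an $\eta$-solution. For every $x$, the equation $\theta=\Phi_i(x,\theta)$ has exactly one solution within distance $\sqrt h$ of $\theta_{i+1}(x)$. It is Borel in $x$. Picard iteration started at $\theta_{i+1}(x)$ converges to it geometrically, with ratio $1-1/(4L)$.*

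**Proof.** Put $e_i=y_i-u_i$ for $i\le N$. For $i>N$, put $e_i=0$, $b_i=b_N$ and $s_i=s_N$.

*Step 1. Control of the coefficients.* We prove by backward induction that

$$
\|\theta_i-\theta^*(t_i)\|\le\sqrt h.\tag{3.17}
$$

This holds on the starting levels. Suppose it holds for $i>m$, where $m\le N-k$. The last condition in (3.2) gives

$$
\|\theta_m-\theta^*(t_m)\|\le2\sqrt h+\Lambda h\le3\sqrt h.
$$

Thus $(t_i,x,\theta_i(x))\in\mathcal T$ for $m\le i\le N$. By Assumptions 1 and 3, the coefficients (3.16) satisfy (3.3) with $\Lambda$ replaced by a constant $A$ that does not depend on $m$.

*Step 2. The error equations.* Use the notation of Lemma 3.2, and let $\zeta_i^W$ consist of the first $d$ columns of $\zeta_i$. For $m\le i\le N-k$, apply Lemma 3.1 with $b=b_i(x)$ and $\varsigma=\sigma(t_i,x,\theta_i(x))$. Since $\partial_tu=-H(\theta^*)$, we obtain at $(t_i,x)$

$$
\begin{aligned}
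\mathfrak d_i&=\rho_0(y_i-\Phi_i^y)-h\big(H(\theta_i)-H(\theta^*)\big)-h\,\mathcal C_\varepsilon\hat e_i+O(Ah^{J+1}),\\
z_i-v&=(z_i-\Phi_i^z)+Du\,\big(\sigma(\theta_i)-\sigma(\theta^*)\big)+\zeta_i^W+O(Ah^J).
\end{aligned}
$$

The second identity and Assumption 2 give

$$
|z_i(x)-v(t_i,x)|\le C\big(|e_i(x)|+|\zeta_i(x)|+\eta\big)+Ah^J.\tag{3.18}
$$

Inserting this in the first identity yields

$$
|\mathfrak d_i(x)|\le h\big(C|\zeta_i(x)|+C\bar e_i+Ah^J+C\eta\big).
$$

So (3.4) holds with $L$ replaced by $C$ and with $\delta_i=Ah^J+C\eta$. On the $k$ starting levels it holds with $\delta_i=C\eta/h$, and under the hypothesis of (b) with $\delta_i=C\eta$.

Replacing $(\Lambda,L)$ by $(A,C)$ preserves the form of the constants in Lemma 3.2. Hence

$$
\max_{i\ge m}\|e_i\|\le Ah^J+C\eta\le Ah^{3/2}.\tag{3.19}
$$

By (2.5), $\|\zeta_i\|\le Ch^{-1/2}\bar e_i\le Ah$. Then (3.18) gives

$$
\max_{m\le i\le N}\|\theta_i-\theta^*(t_i)\|\le Ah.\tag{3.20}
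$$

The constants do not depend on $m$, so (3.17) holds at level $m$ for small $h$. This closes the induction. For $m=0$, (3.18) together with (3.5) and (3.6) proves (a) and (b).

*Step 3. Solvability.* The bounds (3.19) and (3.20) hold on the levels $l>i$. By (2.4),

$$
\|D^p\tilde e_l\|\le A(\lambda h)^{-p/2}h^{3/2},\qquad p=1,2,3.
$$

Consequently,

$$
\|D\tilde y_l-Du_l\|\le A\sqrt h,\qquad\|D^2\tilde y_l\|\le A,\qquad\|D^3\tilde y_l\|\le Ah^{-1/2}.
$$

Fix $x$, and restrict $\theta$ to $|\theta-\theta^*(t_i,x)|\le1$. By (2.6), $\Phi_i^y$ is $Ah$-Lipschitz in $\theta$.

Gaussian integration by parts gives $\Phi_i^z=\Pi(\theta)\sigma(t_i,x,\theta)$, where

$$
\Pi(\theta)=\sum_jj\rho_j\,\mathbb E\,D\tilde y_{i+j}(x+\xi_j),\qquad
\xi_j\sim\mathcal N\big(jh\mu,\ jh(\sigma\sigma^\top+\varepsilon I)-\lambda hI/2\big).
$$

Since $\sum_jj\rho_j=1$, we have $|\Pi(\theta)-Du(t_i,x)|\le A\sqrt h$. The differentiation used for (2.6), applied to $D\tilde y_{i+j}$, shows that $\Pi$ is $A\sqrt h$-Lipschitz. Assumption 2 therefore gives

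$$
|\Phi_i^z(x,\theta)-\Phi_i^z(x,\theta')|\le L|y-y'|+(1-1/L)|z-z'|+A\sqrt h\,|\theta-\theta'|.
$$

In the norm $|\theta|_*=2L^2|y|+|z|$, the Lipschitz constant of $\Phi_i(x,\cdot)$ is thus at most

$$
1-\frac1{2L}+A\sqrt h\le1-\frac1{4L}.
$$

Lemma 3.1, (2.5) and (3.19) give $|\Phi_i(x,\theta^*)-\theta^*|_*\le Ah$. Hence $\Phi_i(x,\cdot)$ is a contraction of the ball $|\theta-\theta^*|_*\le1$ into itself, and its fixed point lies within $Ah$ of $\theta^*$.

By (3.20), the fixed point is within $Ah\le\sqrt h$ of $\theta_{i+1}(x)$, and the ball contains every point within $\sqrt h$ of $\theta_{i+1}(x)$. The Picard iterates are Borel in $x$, and so is their limit. This proves (c). ∎

**Remark 3.4.** In case (E), the theorem proves the orders $2,\ldots,6$ observed in [22], up to a logarithm for the pointwise error in $Z$. In case (V), the uniform error in $Z$ is $O(h^{J-3/16}\log N)$ when $\eta=h^J$ and the hypothesis of (b) holds. By (c), $C\log N$ Picard iterations per level reach the tolerance $\eta=h^J$.

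If $T$ and $L$ stay bounded and $\Lambda$ grows polynomially in $d$, then the error constant and the required number of time steps grow polynomially in $d$. The constant multiplying $\eta$ does not depend on $d$ at all.

### 3.3 Fully nonlinear equations

Lemma 3.2 also applies to the scalar equation

$$
\partial_tu+F(t,x,u,Du,D^2u)=0,\qquad u(T,\cdot)=g,\tag{3.21}
$$

where $F=F(t,x,y,p,\Gamma)$. The convergence proofs for the probabilistic schemes in [7, 9] rest on monotonicity and concern low-order methods, although they cover nonsmooth solutions. The high-order schemes in [23] are supported by truncation errors and experiments.

We linearize $F$ at a predicted gradient and Hessian, as in Newton's method. Take $\varepsilon=h^{1/8}$, and put

$$
\mathcal K=I-(I-G_{\sqrt h})^{2J},\qquad(p_i,\Gamma_i)=(D\mathcal K\hat y_i,\ D^2\mathcal K\hat y_i).
$$

These derivatives are Gaussian expectations with Hermite weights, as in [7]. Evaluate $F$, $F_p$ and $F_\Gamma$ at $(t_i,x,\hat y_i(x),p_i(x),\Gamma_i(x))$. Define $Q_{i,j}$ as in Lemma 3.2, with $b_i=F_p$ and $s_i=((2F_\Gamma)^{1/2},\sqrt\varepsilon I)$. The scheme is explicit:

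$$
y_i=-\frac1{\rho_0}\Big(\sum_{j=1}^k\rho_jQ_{i,j}y_{i+j}+h\big(F-F_p\cdot p_i-\operatorname{Tr}(F_\Gamma\Gamma_i)\big)+h\,\mathcal C_\varepsilon\hat y_i\Big).\tag{3.22}
$$

**Theorem 3.5.** *Let $u$ solve (3.21), with $\partial_t^lD^qu$ continuous and bounded by $\Lambda\ge\max\{2,d\}$ for $2l+q\le16J$. On the set where $(y,p,\Gamma)$ is within distance one of $(u,Du,D^2u)(t,x)$, suppose that:*

- *$F$ is continuous and $L$-Lipschitz in $y$;*
- *$(F_p,F_\Gamma)$ exists, is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in all variables;*
- *$F_\Gamma\ge0$.*

*Let $h$ be small and $\eta\le h^{3/2}$. If Borel functions $y_i$ have starting errors at most $\eta$ and satisfy (3.22) up to uniform residuals of size $h\eta$, then*

$$
\max_{0\le i\le N}\|y_i-u(t_i)\|\le Ah^J+C\eta.
$$

The proof is in Appendix B.

## 4 Divergence without ellipticity

We now show that ellipticity cannot be replaced by hypoellipticity when $\varepsilon=0$. Let $\chi\in C_b^\infty(\mathbb R)$ satisfy $\chi'>0$, and $\chi(s)=s$ for $|s|\le2$. Take $d=3$, $n=1$, $T=1$ and

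$$
dX^1_t=dW^1_t,\qquad dX^2_t=\chi(X_t^1)\,dt,\qquad dX^3_t=\chi(X_t^2)\,dt,\qquad x_0=(1,0,0).\tag{4.1}
$$

With $V_1=\partial_1$ and $V_0=\chi(x_1)\partial_2+\chi(x_2)\partial_3$, we have

$$
[V_1,V_0]=\chi'(x_1)\partial_2,\qquad[[V_1,V_0],V_0]=\chi'(x_1)\chi'(x_2)\partial_3.
$$

So the parabolic Hörmander condition holds everywhere.

Let $\mathcal E$ be the Fréchet space of real smooth functions of $(t,x)$ supported in $[0,1/2]\times[-3,3]^3$. Take $g=0$ and $f\in\mathcal E$. The solution

$$
u(t,x)=\mathbb E\int_t^1f(s,X_s^{t,x})\,ds
$$

belongs to $C_b^\infty$, because the coefficients do. Thus Assumptions 1 and 2 hold for every $r$. Since $u$ vanishes for $t\ge1/2$, the exact starting values are zero for $N\ge2k$.

Let $\rho$ be any formula of order at least two, and put $c_j=-\rho_j/\rho_0$. Let $\mathcal J_q$ be the set of finite sequences $\mathbf j=(j_1,j_2,\ldots)$ with entries in $\{1,\ldots,k\}$ and sum $q$. Write

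$$
c_{\mathbf j}=\prod_lc_{j_l},\qquad|\mathbf j|^2=\sum_lj_l^2,\qquad
\mathsf p_q(\omega)=\sum_{\mathbf j\in\mathcal J_q}c_{\mathbf j}\,\omega^{|\mathbf j|^2}.
$$

The next lemma shows that the second-order condition forces these polynomials to grow. Its local argument is in the spirit of order stars [18].

**Lemma 4.1.** *There is $\mathsf R>1$ such that $\max_{|\omega|=1}|\mathsf p_q(\omega)|\ge\mathsf R^q$ for infinitely many $q$.*

**Proof.** Consider $\Psi(\alpha,\beta)=\sum_j\rho_je^{j\alpha+j^2\beta}$. By (2.1), at the origin we have $\Psi=0$, $\partial_\alpha\Psi=1$ and $\partial_\beta\Psi=0$. The implicit function theorem gives an analytic solution $\alpha(\beta)$ of $\Psi=0$, with $\alpha(0)=\alpha'(0)=0$.

This solution is not identically zero, because the functions $e^{j^2\beta}$ are linearly independent. Thus $\alpha(\beta)=c\beta^p(1+o(1))$, with $c\ne0$ and $p\ge2$. As the direction of $\beta$ ranges over the open left half-plane, the argument of $c\beta^p$ covers an interval of length at least $2\pi$. We can therefore choose a small $\beta$ with $\operatorname{Re}\beta<0$ and $\operatorname{Re}\alpha(\beta)<0$.

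For $\omega_0=e^\beta$, the generating function

$$
\sum_{q\ge0}\mathsf p_q(\omega_0)w^q=\frac{\rho_0}{\sum_j\rho_j\omega_0^{j^2}w^j}
$$

has a pole at $w=e^{\alpha(\beta)}$, inside the unit disk. Hence $\limsup_q|\mathsf p_q(\omega_0)|^{1/q}>1$. Since $|\omega_0|<1$, the maximum modulus principle proves the lemma. ∎

**Theorem 4.2.** *Let $\rho$ be any formula of order at least two. Apply (3.1) to (4.1), with $\varepsilon=0$, exact expectations and exact starting values. Denote by $y_0^N$ the result with $N$ steps. For every $f$ outside a meagre subset of $\mathcal E$,*

$$
\limsup_{N\to\infty}\ e^{-N^{1/7}}\,\big|y_0^N(x_0)-u(0,x_0)\big|=\infty.
$$

**Proof.** Here the scheme is linear and explicit:

$$
y_i=\sum_{j=1}^kc_jQ_jy_{i+j}-\frac h{\rho_0}f(t_i,\cdot),
$$

where $Q_j$ is the transition operator of one Euler step of length $jh$. Thus $\ell_N(f)=y_0^N(x_0)$ is a continuous linear functional on $\mathcal E$. We extend it linearly to complex-valued $f$. In this proof, $C$ and $c$ denote positive constants independent of $q$ and $N$.

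*Step 1. An oscillatory source.* Take a large $q$ as in Lemma 4.1, and choose $\vartheta\in[-\pi,\pi]$ with $|\mathsf p_q(e^{\mathrm i\vartheta})|\ge\mathsf R^q$.

Fix $\psi\in C_c^\infty((-1,1))$ with $\psi(0)=1$. Fix also $\phi\in C_c^\infty((-3,3)^3)$ with $0\le\phi\le1$ and $\phi=1$ on $[-2,2]^3$. For $N\ge5q^5$, put

$$
f_{q,N}(t,x)=\psi(Nt-q)\,\phi(x)\,e^{-2\mathrm i\vartheta N^2x_3}.
$$

Its real and imaginary parts lie in $\mathcal E$, and

$$
\|f_{q,N}\|_{C^p}\le C_pN^{2p}.\tag{4.2}
$$

Among the grid times, this source is nonzero only at $t_q$. Expanding the recursion gives

$$
\ell_N(f_{q,N})=-\frac h{\rho_0}\sum_{\mathbf j\in\mathcal J_q}c_{\mathbf j}\,\mathbb E\Big[\phi(X^{\mathbf j})e^{-2\mathrm i\vartheta N^2X_3^{\mathbf j}}\Big].
$$

Here $X^{\mathbf j}$ is the endpoint of the Euler scheme from $x_0$ with successive steps $j_1h,j_2h,\ldots$. Induction on $q$ gives $\sum_{\mathbf j}|c_{\mathbf j}|\le K^q$, where $K=1+\sum_{j=1}^k|c_j|$.

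On the event $\sup_{t\le qh}|W_t^1|\le1$, all these Euler paths stay in $[-2,2]^3$. The complement has probability at most $2e^{-1/(2qh)}\le2e^{-2q^4}$. We may therefore replace $\chi$ by the identity and $\phi$ by $1$, changing the sum by at most $4K^qe^{-2q^4}\le1$.

After this replacement, and with $\tau_l=(j_1+\cdots+j_{l-1})h$,

$$
2N^2X_3^{\mathbf j}=2\sum_{l<l'}j_lj_{l'}\big(1+W^1_{\tau_l}\big).
$$

This variable is Gaussian with mean $q^2-|\mathbf j|^2$. Its variance is $h\,\mathsf v_{\mathbf j}$, where $0\le\mathsf v_{\mathbf j}\le q^5$ and $\mathsf v_{\mathbf j}$ does not depend on $h$. It follows that

$$
|\rho_0|N\,|\ell_N(f_{q,N})|\ge|V(1/N)|-1,\qquad
V(h):=\sum_{\mathbf j\in\mathcal J_q}c_{\mathbf j}\,e^{\mathrm i\vartheta|\mathbf j|^2}e^{-\vartheta^2\mathsf v_{\mathbf j}h/2}.\tag{4.3}
$$

By the choice of $\vartheta$, we have $|V(0)|\ge\mathsf R^q$.

*Step 2. Choice of the step size.* We show that $V$ remains large at some $h=1/N$. Let

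$$
M=\Big\lceil\frac{q\log\mathsf R}{2\log(2e)}\Big\rceil,\qquad N_l=5q^5l,\quad1\le l\le M.
$$

Let $V_M$ be the Taylor polynomial of $V$ at zero of degree $M-1$. Since $\vartheta^2\mathsf v_{\mathbf j}/2\le N_1$, for large $q$ we have

$$
|V(h)-V_M(h)|\le K^q/M!\le1,\qquad0\le h\le1/N_1.
$$

Lagrange interpolation at the points $1/N_l$ gives

$$
V(0)=V_M(0)=\sum_{l=1}^M\frac{(-1)^{M-l}\,l^{M-1}}{(l-1)!\,(M-l)!}\,V_M(1/N_l).
$$

The absolute values of the weights sum to at most

$$
\frac{(2M)^{M-1}}{(M-1)!}\le(2e)^M\le2e\,\mathsf R^{q/2}.
$$

So for some $l$, the integer $N=N_l$ satisfies $|V(1/N)|\ge\mathsf R^{q/2}/(2e)-1$. Moreover, $5q^5\le N\le Cq^6$. By (4.3), along an unbounded sequence of pairs $(q,N)$,

$$
|\ell_N(f_{q,N})|\ge\exp(cN^{1/6}).\tag{4.4}
$$

*Step 3. A fixed generator.* The Banach–Steinhaus theorem [13, Theorem 2.5] states that a family of continuous linear functionals that is pointwise bounded on a nonmeagre set is equicontinuous.

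If the family $e^{-N^{1/7}}\ell_N$ were equicontinuous on $\mathcal E$, there would be $p$ and $C$ such that $|\ell_N(f)|\le Ce^{N^{1/7}}\|f\|_{C^p}$ for all $N$ and $f$. This contradicts (4.2) and (4.4). Hence $e^{-N^{1/7}}\ell_N(f)$ is unbounded for every $f$ outside a meagre set. Since $u(0,x_0)$ does not depend on $N$, the theorem follows. ∎

**Remark 4.3.** The first-order formula $\rho(w)=w-1$ converges on this example, because $Q_1$ is a contraction in the maximum norm. So without stabilization, the order barrier for hypoelliptic problems is exactly one. With $\varepsilon=h^{1/8}$, Theorem 3.3 gives every order on the same example. The instability constructed here occurs at frequencies of order $N^2$, which computations on coarser spatial grids do not resolve.

## 5 Conclusion

For smooth solutions, Euler forward steps suffice to compute the backward component of a fully coupled FBSDE to any order. Under uniform ellipticity, the schemes of Zhao, Fu and Zhou converge as they stand. Under Hörmander's condition, all such schemes of order at least two can diverge. Compensated viscosity restores every order without nondegeneracy, and it also applies to fully nonlinear equations.

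These results concern time discretization. They assume a smooth solution and coefficients that are bounded near it. Regression errors enter through uniform residuals, and we do not bound the cost of training a network to that tolerance. The exponent $1/8$ and the regularity index $16J$ have not been optimized, and the stabilized method has not been tested numerically.

## Appendix A. Zero-stable formulas of every order

The function $\log w/(w-1)$ is analytic near $w=1$ and equals one there. Let $\mathsf q$ be the Taylor polynomial of degree $J-1$, at $w=1$, of its logarithm. For $M\ge J$, put

$$
\rho(w)=(w-1)\sum_{l=0}^M\frac{\mathsf q(w)^l}{l!}.
$$

Since $\mathsf q(1)=0$, we have $\rho(w)=\log w+O((w-1)^{J+1})$. Substituting $w=e^t$ gives (2.1).

As $M\to\infty$, the sum converges to $e^{\mathsf q}$ uniformly on the closed unit disk. For large $M$ it therefore has no zeros there. Then $\rho_0\ne0$, and $\rho$ is zero-stable.

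## Appendix B. Proof of Theorem 3.5

Put $e_i=y_i-u_i$, extended by zero for $i>N$. On the starting levels, define $b_i$ and $s_i$ using the exact values $(u,Du,D^2u)$. For $i>N$, use the coefficients of level $N$.

We prove $\|e_i\|\le h^{5/4}$ by backward induction. It holds on the starting levels. Suppose it holds for $i>m$. For $m\le i\le N-k$, put $E_i=\sum_{j=1}^k\|e_{i+j}\|$, so that $E_i\le kh^{5/4}$.

Since $\|(I-G_t)\phi\|\le\frac t2\|\Delta\phi\|$, we have $\|(I-\mathcal K)\phi\|\le h^J\|\Delta^{2J}\phi\|$. Also, $\mathcal K$ is a linear combination of the operators $G_{l\sqrt h}$ with $1\le l\le2J$. Hence (2.2) and (2.4) give

$$
\begin{aligned}
\|\hat y_i-u_i\|&\le Ah^J+CE_i,\\
\|(p_i,\Gamma_i)-(Du_i,D^2u_i)\|&\le A\big(h^J+h^{-1/2}E_i\big).
\end{aligned}
$$

For small $h$, both right sides are at most $\sqrt h$. Thus $y_m$ is bounded, and the coefficients satisfy (3.3) with $\lambda=h^{1/8}$ and with $\Lambda$ replaced by $A$.

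Subtract the first identity of Lemma 3.1 from the scheme. This gives

$$
\mathfrak d_i=-h\Big(\partial_tu+F+F_p\cdot(Du-p_i)+\operatorname{Tr}\big(F_\Gamma(D^2u-\Gamma_i)\big)\Big)-h\,\mathcal C_\varepsilon\hat e_i+O(Ah^{J+1}+Ch\eta).
$$

By (3.21) and Taylor's theorem in $(p,\Gamma)$, the expression in large parentheses is bounded in absolute value by

$$
L\|\hat y_i-u_i\|+A\big(h^J+h^{-1/2}E_i\big)^2
\le Ah^J+(C+Ah^{1/4})E_i
\le Ah^J+CE_i.
$$

Thus (3.4) holds with $L$ replaced by $C$ and with $\delta_i=Ah^J+C\eta$. On the starting levels it holds with $\delta_i=C\eta/h$. Lemma 3.2 gives

$$
\max_{i\ge m}\|e_i\|\le Ah^J+C\eta\le h^{5/4},
$$

with constants independent of $m$. This closes the induction and proves the theorem. ∎
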